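\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Finite-sample False Discovery Rate Control in\\ Two-stage Adaptive Testing of Mediation Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Candidate mediators can be screened on the smaller of their two path p-values and then tested on the larger. Xu and Chan (2026) rescaled the larger p-value and obtained asymptotic control of the false discovery rate (FDR), with a fixed number of hypotheses and with all nonnull path p-values tending to zero. We remove both restrictions. An explicit correction of the rescaled p-value controls the FDR in finite samples, for any number of hypotheses, any effect sizes and any data-adaptive screening of the smaller p-values. The result covers independent two-sided $z$- and $t$-tests. We also determine when the correction is needed. For $z$-tests with $m$ partial nulls of noncentrality at least $\sqrt{2\log m}+h$, the worst-case FDR of the uncorrected level-$\alpha$ procedure tends to $\min[1,\alpha\{1+\Phi(-h)\}]$. A further bound allows the nonnull path p-values to have any joint distribution. With explicit error terms, our guarantees extend to least squares p-values in a Gaussian mediation model with a common outcome.

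\medskip\noindent
\emph{Keywords:} Composite null; Conditional p-value; False discovery rate; Mediation testing; Screening.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mediation analysis asks whether an exposure changes an outcome by first changing some intermediate variable \citep{baron}. In molecular studies this question is posed separately for each of a very large number of methylation sites or transcripts. Few of them are mediators, and many are weakly related to only one of the exposure and the outcome. An error guarantee for such a study should therefore allow both many hypotheses and weak effects.

For an exposure $A$, covariates $\mathbf X$, an outcome $Y$ and candidates $M_1,\dots,M_J$ observed on $n$ subjects, consider the regressions
\begin{equation}
\label{eq:model}
\begin{aligned}
M_j&=\delta_{0,j}+\delta_jA+\boldsymbol\delta_{X,j}^\top\mathbf X+\epsilon_{M,j},\\
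Y&=\beta_{0,j}+\beta_jM_j+\beta_{A,j}A+\boldsymbol\beta_{X,j}^\top\mathbf X+\epsilon_{Y,j}.
\end{aligned}
\end{equation}
The hypothesis of no mediation is $H_{0j}:\delta_j\beta_j=0$. It is a \emph{global null} if both coefficients vanish and a \emph{partial null} if exactly one does. The data are summarized by path p-values $p_{1j}$ for $\delta_j=0$ and $p_{2j}$ for $\beta_j=0$.

The classical tests of \citet{sobel} and \citet{mackinnon} lose much of their power near the global null. Large-scale methods recover power by learning the null mixture \citep{liu22,dai} or by estimating the type I error directly \citep{liulin}, and their guarantees are asymptotic. Other methods filter the candidates in a prescribed way. \citet{bh} select on each path separately, \citet{wang} tie the screening threshold to the testing threshold, and \citet{dickhaus} filter on the combined p-value itself. \citet{deng} obtain finite-sample FDR control by masking the p-values; their procedure makes either no discoveries or at least $1/\alpha$.

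A more flexible approach lets the analyst choose how to screen on $\min(p_{1j},p_{2j})$, as in the ScreenMin procedure of \citet{dj19}. \citet{dj20} showed that ScreenMin can exceed its nominal familywise error rate in finite samples, and they left the finite-sample FDR of such procedures unresolved. \citet{xc} rescaled the larger p-value so that it is asymptotically independent of the smaller one, and applied the procedure of \citet{sts} after screening at a data-adaptive threshold. Their Theorem 2 gives $\limsup_{n\to\infty}\FDR\le\alpha$. Its proof fixes $J$ and lets every nonnull path p-value converge to zero.

The difficulty outside that limit is that, under a partial null, the smaller p-value may come from the null path. The second stage then tests a path that does carry an effect. We call this event an \emph{inversion}. By accounting for inversions, we strengthen the theorem of Xu and Chan in three ways.
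\begin{enumerate}
\item We give a corrected p-value for which $\FDR\le\alpha$ holds in finite samples, with no restriction on $J$, the effect sizes or the screening rule (Theorem \ref{thm:main}).
\item We bound the FDR of their unmodified procedure in finite samples. It is asymptotically valid, for any growth of $J$, once the nonnull p-value of a typical partial null is $o_p(1/m)$, where $m$ is the number of partial nulls. Under decreasing densities its FDR never exceeds $2\alpha$ (Theorem \ref{thm:orig}).
\item We show that neither the condition $o_p(1/m)$ nor the factor $2$ can be improved, and we find the exact transition from $\alpha$ to $2\alpha$ for normal statistics (Theorem \ref{thm:sharp}).
\end{enumerate}
Conditioning on the more significant statistic is also the basis of the test of \citet{liang}. They estimate the unknown noncentrality and calibrate the unconditional size numerically. Arbitrary screening calls for validity at each value of the conditioning statistic, which our correction provides without estimation.

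Section \ref{sec:method} presents the corrected p-value, the procedure and the FDR bounds. Section \ref{sec:sharp} studies worst-case configurations, Section \ref{sec:lm} treats least squares p-values, and Section \ref{sec:disc} concludes.

\section{Methods}
\label{sec:method}

Write $u_j=\min(p_{1j},p_{2j})$ and $v_j=\max(p_{1j},p_{2j})$. The rescaled p-value of \citet{xc} is
\[
T_j=\frac{v_j-u_j}{1-u_j},
\]
with $T_j=1$ if $u_j=1$. Their screening p-value is an increasing function of $u_j$, so we screen on $u_j$ itself. A \emph{screening rule} is any measurable map from $(u_1,\dots,u_J)$ to a set $S\subseteq\{1,\dots,J\}$. A \emph{threshold rule} is a screening rule of the form $S=\{j:u_j\le \hat c\}$, where $\hat c$ may depend on $(u_1,\dots,u_J)$ in any measurable way.

Let $\cP$ be the set of partial nulls and $m=|\cP|$. For $j\in\cP$, let $U_j$ be the p-value of the null path and $Q_j$ that of the nonnull path. Hypothesis $j\in\cP$ is \emph{inverted} if $U_j\le Q_j$. We use two conditions. The second involves a known measurable function $\kappa(u,v)\in[0,1]$, called the \emph{envelope}.
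\begin{itemize}
\item[(A1)] The null path p-values are independent $\mathrm{Unif}(0,1)$ variables, and are independent of the vector of nonnull path p-values.
\item[(A2)] For each $j\in\cP$, the law of $Q_j$ given the other pairs has, apart from a possible atom at zero, a nonincreasing density $g$ on $(0,1]$ with
\begin{equation}
\label{eq:env}
g(v)-g(1)\le\kappa(u,v)\{g(u)+g(1)\},\qquad 0<u\le v\le1 .
\end{equation}
\end{itemize}
The density $g$ is unknown and may vary with $j$. No shape condition is placed on the p-values of true mediators. The limiting model of Xu and Chan, in which all nonnull path p-values equal zero, satisfies both conditions for every $\kappa$.

With $\kappa\equiv1$, condition (A2) asks only that $g$ be nonincreasing. Standard tests admit smaller envelopes. For a two-sided $z$-test with noncentrality $\mu$,
\[
g(p)=e^{-\mu^2/2}\cosh\{\mu\sqrt{\psi(p)}\},\qquad \psi(p)=\{\Phi^{-1}(1-p/2)\}^2 .
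\]
Thus $g=\sum_{k\ge0}a_k\psi^k$ with $a_k\ge0$ and $g(1)=a_0$. Comparing terms shows that \eqref{eq:env} holds for every $\mu$ with
\begin{equation}
\label{eq:kappa}
\kappa(u,v)=\psi(v)/\psi(u).
\end{equation}
The same argument applies to a two-sided $t$-test with $\nu$ degrees of freedom, with $\psi(p)$ replaced by the upper $p$-quantile $\psi_\nu(p)$ of $\mathrm{Beta}(1/2,\nu/2)$. Indeed, $t^2/(\nu+t^2)$ is a Poisson mixture of $\mathrm{Beta}(1/2+k,\nu/2)$ variables, whose likelihood ratios against $k=0$ are multiples of $k$th powers. Since \eqref{eq:env} is linear in $g$, random noncentralities are also covered.

Define the \emph{corrected p-value}
\begin{equation}
\label{eq:P}
P_j=P(u_j,v_j)=T_j+\frac1{1-u_j}\int_{u_j}^{v_j}\kappa(u_j,v)\,dv,
\end{equation}
with $P_j=T_j$ if $u_j\in\{0,1\}$. We do not truncate it at one. For $z$-tests, let $x_j\ge y_j$ be the two absolute statistics and let $\phi$ be the standard normal density. Then \eqref{eq:kappa} gives
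\begin{equation}
\label{eq:Pz}
P_j=T_j+\frac{v_j-u_j+2\{y_j\phi(y_j)-x_j\phi(x_j)\}}{x_j^2(1-u_j)} .
\end{equation}
For example, when $y_j=2$ the rescaled value $0.0455$ becomes $0.0528$ at $x_j=6$ and $0.0481$ at $x_j=10$.

Let $\cF_j$ be the $\sigma$-field generated by $u_j$ and all pairs other than the $j$th. Let $\ell(t)=t\log(e/t)$ for $0<t\le1$, with $\ell(0)=0$ and $\ell(t)=1$ for $t>1$. This function is nondecreasing and concave.

\begin{proposition}
\label{prop:p}
The corrected p-value has the following properties.
\begin{enumerate}
\item Under (A1) and (A2), if $H_{0j}$ is true, then for all $t\ge0$ and $\lambda\in[0,1)$,
\[
\PP(P_j\le t\mid\cF_j)\le \frac{t}{1-\lambda}\,\PP(T_j>\lambda\mid\cF_j).
\]
In particular, $\PP(P_j\le t\mid\cF_j)\le t$.
\item Always $T_j\le P_j\le2T_j$. For \eqref{eq:Pz}, also $P_j-T_j\le\min\{1,2\ell(T_j)\}/x_j^2$.
\item Take the envelope \eqref{eq:kappa} and fix $u\in(0,1)$. Suppose that $P'(u,v)$ is nondecreasing in $v$ and is a valid p-value given $u_j=u$ for every density allowed by (A2). Then $P'(u,v)\ge P(u,v)/\{1+1/\psi(u)\}$ for all $v\in(u,1]$.
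\end{enumerate}
\end{proposition}

All proofs are in the Supplementary Material. Part 1 takes the place of asymptotic independence. Part 3 shows that \eqref{eq:Pz} is the smallest monotone, conditionally valid p-value for this class of densities, up to a factor that tends to one as $u\to0$.

Algorithm \ref{alg} states the procedure. Its multiplicity estimate $D$ is $|S|$ times Storey's estimate of the null proportion, and is computed from the uncorrected values $T_j$. The choice $\kappa\equiv0$ gives $P_j=T_j$ and is the procedure of Xu and Chan in step-up form. We call it the \emph{uncorrected procedure}.

\begin{algorithm}[ht]
\caption{Corrected two-stage procedure}
\label{alg}
\begin{enumerate}
\item[] \textbf{Input}: path p-values, an envelope $\kappa$, a screening rule, and $\alpha,\lambda\in(0,1)$.
\item[] \textbf{Stage 1 (Screening)}: Compute $S$ from $(u_1,\dots,u_J)$.
\item[] \textbf{Stage 2 (Selection)}: Put $\cL=\{j\in S:T_j>\lambda\}$, $D=(1+|\cL|)/(1-\lambda)$ and
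\[
R=\max\bigl\{k\ge0:\#\{j\in S\setminus\cL:P_j\le\alpha k/D\}\ge k\bigr\}.
\]
Reject the $R$ hypotheses $j\in S\setminus\cL$ with $P_j\le\alpha R/D$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Finite-sample FDR control]
\label{thm:main}
Under (A1) and (A2), Algorithm \ref{alg} satisfies $\FDR\le\alpha$ for every $J$ and every screening rule. More generally, if (A2) is assumed only for the partial nulls outside a set $\mathcal E\subseteq\cP$, then $\FDR\le\alpha+\sum_{j\in\mathcal E}\E Q_j$.
\end{theorem}

The cost of the correction can be bounded on each data set. Suppose the uncorrected procedure at level $\alpha'$ makes $R\ge1$ rejections, with cutoff $t=\min(\lambda,\alpha'R/D)$, and that all of them have $x_j\ge x$. By Proposition \ref{prop:p}(2), the procedure based on \eqref{eq:Pz} with the same $S$ rejects all of them at any level
\[
\alpha\ge\alpha'\min\{2,\ 1+2\log(e/t)/x^2\}.
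\]
The factor tends to one when $\log(e/t)=o(x^2)$. In the regime of Xu and Chan, $P_j-T_j\to0$ in probability for every partial null and every true mediator.

\begin{remark}
\label{rem}
(i) Under (A1) and (A2), Holm's procedure applied to $(P_j)_{j\in S}$ controls the familywise error rate for every screening rule.

(ii) Suppose each hypothesis has $K$ paths and is null when at least one path is null, and that all p-values come from independent two-sided $z$-tests. Let screening use the $K-1$ smallest p-values of every hypothesis, and put $u_j=p_{(K-1)j}$ and $v_j=p_{(K)j}$. Then $\FDR\le\alpha$ still holds if $\kappa(u_j,v)$ in \eqref{eq:P} is replaced by $\sum_{i<K}\psi(v)/\psi(p_{(i)j})$.
\end{remark}

We next ask how much is risked by omitting the correction. The answer depends on
\[
\eta=\frac1m\sum_{j\in\cP}\E\min(mQ_j,1),
\]
where $\eta=0$ if $m=0$.

\begin{theorem}[FDR of the uncorrected procedure]
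\label{thm:orig}
Assume (A1), and use the uncorrected procedure with any threshold rule.
\begin{enumerate}
\item[(a)] For every joint distribution of the nonnull path p-values,
\[
\FDR\le\alpha+2\eta+\ell(2\alpha\eta).
\]
\item[(b)] If (A2) holds with $\kappa\equiv1$, then for every $c\ge0$,
\[
\FDR\le\alpha+\sum_{j\in\cP}\Bigl\{\E\min(Q_j,c)+\frac\alpha m\PP(Q_j>c)\Bigr\}.
\]
In particular $\FDR\le2\alpha$, and this last bound holds for every screening rule.
\end{enumerate}
\end{theorem}

Neither bound involves $J$. If $J$ is fixed and each $Q_j\to0$ in probability, then $\eta\to0$, and part (a) gives the conclusion of Xu and Chan uniformly over threshold rules. The same conclusion follows when $m$ grows, even if a vanishing fraction of the partial nulls is arbitrarily weak.

The false discovery proportion lies in $[0,1]$. Hence, for a law within total variation distance $\varepsilon$ of one satisfying our conditions, each bound increases by at most $\varepsilon$. Convergence in distribution alone cannot support a guarantee for every threshold rule. To see this, take $J$ partial nulls with independent uniform $U_j$ and $Q_j=U_j/n$, and retain only the smallest $u_j$. The pairs converge to the limiting model, but the uncorrected FDR tends to $1-[1-\min\{\lambda,\alpha(1-\lambda)\}]^J$, which is near one for large $J$.

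\section{Worst-case Configurations}
\label{sec:sharp}

Some condition on shape or strength is unavoidable. If all hypotheses are partial nulls with $Q_j\equiv q$, where $0<q\le\min\{\lambda,\alpha(1-\lambda)\}$, then screening at $q/2$ gives the uncorrected procedure an FDR of $1-(1-q/2)^J$.

The next theorem shows that inflation also occurs with standard tests and successful screening. Call a sequence of threshold rules \emph{consistent} if $|S\triangle\cP|/m\to0$ in probability, where $\triangle$ is the symmetric difference. Let $Q$ denote $Q_j$ at an index drawn uniformly from $\cP$, independently of the data. Let $\FDR^*(m,\mu)$ be the supremum of the uncorrected FDR over all $J$, all threshold rules, and all configurations of independent two-sided $z$-tests with $m$ partial nulls, each of absolute noncentrality at least $\mu\ge0$.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Fix $\alpha,\lambda\in(0,1)$.
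\begin{enumerate}
\item[(a)] Consider a sequence of configurations satisfying (A1), with no true mediators, $m\ge1$, independent $Q_j$, and $Q\to0$ in probability. Use the uncorrected procedure with consistent threshold rules. If $\eta\to\eta_0>0$, then
\[
\liminf\FDR\ge\alpha+(1-\alpha)(1-e^{-\alpha\eta_0}).
\]
Consequently, $\limsup\FDR\le\alpha$ if and only if $\eta\to0$.
\item[(b)] If $m\to\infty$ and $\mu-\sqrt{2\log m}\to h\in[-\infty,\infty]$, then
\[
\FDR^*(m,\mu)\to\min\bigl[1,\ \alpha\{1+\Phi(-h)\}\bigr].
\]
\end{enumerate}
\end{theorem}

For noncentralities $d\sqrt n$ with $d>0$ fixed, the uncorrected procedure is therefore asymptotically valid with up to $\exp\{(d^2/2-\varepsilon)n\}$ partial nulls. With $\exp\{(d^2/2+\varepsilon)n\}$ partial nulls, its worst-case FDR tends to $\min(1,2\alpha)$. Section S5 shows that the default screening rule of Xu and Chan attains the limit in part (b).

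The correction term in \eqref{eq:Pz} cannot be multiplied by any constant $\theta\in[0,1)$, even for $z$-tests. The resulting statistic would be at most $(1+\theta)T_j$. The procedure would then make a rejection whenever the uncorrected one does at level $\alpha/(1+\theta)$. In the configuration of Section S5 with $h=-\infty$, its FDR would have lower limit at least $\min\{1,2\alpha/(1+\theta)\}>\alpha$.

\section{The Gaussian Linear Mediation Model}
\label{sec:lm}

Least squares p-values from \eqref{eq:model} need not satisfy (A1) and (A2) exactly. The two regressions share the residuals of $M_j$, and all candidates share $Y$. We now bound the effect of both sources of dependence.

Condition on $(A,\mathbf X)$. Assume that the design $(1,\mathbf X,A)$ has full column rank and leaves $\nu\ge3$ residual degrees of freedom. Let the mediators follow the first line of \eqref{eq:model}, and let
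\[
Y=\beta_0+\sum_{j=1}^J\beta_jM_j+\beta_AA+\boldsymbol\beta_X^\top\mathbf X+\epsilon_Y .
\]
The errors $\epsilon_{M,1},\dots,\epsilon_{M,J},\epsilon_Y$ are independent centered normal variables with unknown positive variances, and are i.i.d.\ across subjects. The second line of \eqref{eq:model} then holds with the same $\beta_j$. Let $p_{1j},p_{2j}$ be the usual two-sided $t$-test p-values from \eqref{eq:model}, and put
\[
s=\#\{j:\delta_j=0,\ \beta_j\ne0\},\qquad \sigma^2=\mathrm{Var}(\epsilon_Y)/\mathrm{Var}(Y\mid A,\mathbf X).
\]

\begin{theorem}[Least squares p-values]
\label{thm:lm}
The following bounds hold for all $J$ and all coefficient values.
\begin{enumerate}
\item[(a)] With any threshold rule, the uncorrected procedure satisfies
\[
\FDR\le\alpha+2\eta+\ell(2\alpha\eta)+\sqrt{s/\{2(\nu-2)\}}.
\]
\item[(b)] With any screening rule and $\kappa(u,v)=\max_{k\in\{\nu-1,\nu\}}\psi_k(v)/\psi_k(u)$, Algorithm \ref{alg} satisfies
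\[
\FDR\le\alpha+C\sqrt{\frac{s\log\nu}{\sigma^2\nu}},
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (b) gives asymptotic control, uniformly over effect sizes, whenever $s\log\nu=o(\sigma^2\nu)$. The numbers of global nulls, of true mediators and of candidates related only to the exposure are unrestricted.

\section{Discussion}
\label{sec:disc}

Screening on the smaller path p-value can be left entirely to the analyst without giving up finite-sample FDR control. The price is one explicit term in the second-stage p-value, and this term vanishes as the stronger path becomes more significant. Without it the FDR can double, and Theorems \ref{thm:orig} and \ref{thm:sharp} locate the signal strength at which inflation begins.

Several limits remain. Like Xu and Chan, we rely on independence among the null p-values, so correlated mediators are not covered. Theorem \ref{thm:lm} uses normal errors, and we do not claim that its condition on $s$ is sharp. The optimality in Proposition \ref{prop:p}(3) refers to the class (A2), which is larger than the normal family; smaller envelopes for particular families can be used directly in Theorem \ref{thm:main}. Finally, our power comparison is with the uncorrected procedure only. We report no simulations and do not claim to dominate methods that use a prescribed filter or masking.

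\begin{thebibliography}{99}
\bibitem[Baron and Kenny(1986)]{baron} Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} 51, 1173--1182.
\bibitem[Benjamini et al.(2006)]{bky} Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.
\bibitem[Blanchard and Roquain(2009)]{br} Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
\bibitem[Bogomolov and Heller(2018)]{bh} Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika} 105, 505--516.
\bibitem[Dai et al.(2022)]{dai} Dai, J. Y., Stanford, J. L. and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{J. Amer. Statist. Assoc.} 117, 198--213.
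\bibitem[Deng et al.(2023)]{deng} Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.
\bibitem[Dickhaus et al.(2021)]{dickhaus} Dickhaus, T., Heller, R. and Hoang, A.-T. (2021). Multiple testing of partial conjunction null hypotheses, with application to replicability analysis of high dimensional studies. arXiv:2110.06692.
\bibitem[Djordjilovi\'c et al.(2019)]{dj19} Djordjilovi\'c, V., Page, C. M., Gran, J. M., et al. (2019). Global test for high-dimensional mediation: testing groups of potential mediators. \emph{Stat. Med.} 38, 3346--3360.
\bibitem[Djordjilovi\'c et al.(2020)]{dj20} Djordjilovi\'c, V., Hemerik, J. and Thoresen, M. (2020). On optimal two-stage testing of multiple mediators. arXiv:2007.02844.
\bibitem[Liang et al.(2022)]{liang} Liang, B., Zhang, L. and Janson, L. (2022). Powerful partial conjunction hypothesis testing via conditioning. arXiv:2212.11304.
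\bibitem[Liu and Lin(2026)]{liulin} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.
\bibitem[Liu et al.(2022)]{liu22} Liu, Z., Shen, J., Barfield, R., Schwartz, J., Baccarelli, A. A. and Lin, X. (2022). Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. \emph{J. Amer. Statist. Assoc.} 117, 67--81.
\bibitem[MacKinnon et al.(2002)]{mackinnon} MacKinnon, D. P., Lockwood, C. M., Hoffman, J. M., West, S. G. and Sheets, V. (2002). A comparison of methods to test mediation and other intervening variable effects. \emph{Psychol. Methods} 7, 83--104.
\bibitem[Simes(1986)]{simes} Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.
\bibitem[Sobel(1982)]{sobel} Sobel, M. E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. \emph{Sociol. Methodol.} 13, 290--312.
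\bibitem[Storey et al.(2004)]{sts} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\bibitem[Su(2018)]{su} Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\bibitem[Tak\'acs(1967)]{takacs} Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.
\bibitem[Wang et al.(2022)]{wang} Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.
\bibitem[Xu and Chan(2026)]{xc} Xu, Y. and Chan, K. C. G. (2026). Two-stage adaptive testing of large-scale mediation hypotheses. arXiv:2607.17579.
\end{thebibliography}

\clearpage
\section*{Supplementary Material}
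\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{S1. Proof of Proposition \ref{prop:p}}

\emph{Part 1.} For a global null, put $U_j=p_{1j}$ and $Q_j=p_{2j}$. Then $g\equiv1$, which satisfies \eqref{eq:env} for every envelope. Condition on the other pairs. By (A1), $U_j$ is uniform and independent of $Q_j$. On $\{u_j=0\}$ we have $P_j=T_j=U_j$ almost surely, and the claim holds.

On $0<u<v<1$, the pair $(u_j,v_j)$ has subdensity $g(u)$ on the event $\{U_j>Q_j\}$ and subdensity $g(v)$ on its complement. Write $v(r)=u+r(1-u)$. Given $\cF_j$, with $u_j=u$, the density of $T_j$ is therefore
\begin{equation}
\label{eq:dens}
f(r)=c_ug(u)+c_ug(v(r)),\qquad 0<r<1,
\end{equation}
where $c_u$ is a normalizing constant and the two terms correspond to these two events. Put $w=c_u\{g(u)+g(1)\}$. Monotonicity and \eqref{eq:env} give
\begin{equation}
\label{eq:sand}
w\le f(r)\le w\{1+\kappa(u,v(r))\}.
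\end{equation}
Now $P_j=G(T_j)$, where $G(t)=\int_0^t\{1+\kappa(u,v(r))\}\,dr$ is continuous and strictly increasing. The upper bound in \eqref{eq:sand} yields $\PP(P_j\le t\mid\cF_j)\le wt$. The lower bound yields $\PP(T_j>\lambda\mid\cF_j)\ge w(1-\lambda)$. Together these prove the inequality, and $\lambda=0$ gives its special case.

\emph{Part 2.} The first assertion follows from $0\le\kappa\le1$. Since $\psi$ decreases and $v(r)\ge r$,
\[
P_j-T_j=x_j^{-2}\int_0^{T_j}\psi(v(r))\,dr\le x_j^{-2}\int_0^{T_j}\psi(r)\,dr .
\]
The last integral is at most $\int_0^1\psi=1$. It is also at most $2\ell(T_j)$, because $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ implies $\psi(r)\le2\log(1/r)$.

\emph{Part 3.} The function $g=\psi$ is a decreasing density and satisfies \eqref{eq:env} with equality. Under this density, \eqref{eq:dens} shows that $\PP(v_j\le v\mid u_j=u)=P(u,v)/P(u,1)$. Hence
\[
\frac{P(u,v)}{P(u,1)}\le\PP\{P'(u,v_j)\le P'(u,v)\mid u_j=u\}\le P'(u,v).
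\]
By Part 2, $P(u,1)\le1+1/\psi(u)$. \qed

\section*{S2. Proof of Theorem \ref{thm:main}}

We adapt the leave-one-out argument for adaptive step-up procedures \citep{bky,br}. Suppose that two events $E_j,E_j'$ satisfy, almost surely for all $t\ge0$,
\begin{equation}
\label{eq:comp}
\PP(E_j,\ P_j\le t\mid\cF_j)\le\frac t{1-\lambda}\PP(E_j',\ T_j>\lambda\mid\cF_j).
\end{equation}
We claim that
\begin{equation}
\label{eq:loo}
\E\frac{\I(j\text{ is rejected},\ E_j)}{R\vee1}\le\alpha\,\E\frac{\I(j\in\cL,\ E_j')}{|\cL|\vee1}.
\end{equation}
Put $D_j=(1+|\cL\setminus\{j\}|)/(1-\lambda)$. On $\{j\in S\}$, let $R_j\ge1$ be the number of rejections when $T_j$ and $P_j$ are replaced by zero and $S$ is held fixed. Otherwise put $R_j=1$. The quantities $S$, $D_j$ and $R_j$ are $\cF_j$-measurable.

If $j$ is rejected, then $j\notin\cL$, so $D=D_j$. The replacement also leaves the counts in Algorithm \ref{alg} unchanged for all $k\ge R$, so $R=R_j$. By \eqref{eq:comp}, the left side of \eqref{eq:loo} is at most
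\[
\E\frac{\I(j\in S)\,\PP(E_j,\ P_j\le\alpha R_j/D_j\mid\cF_j)}{R_j}
\le\alpha\,\E\frac{\I(j\in S,\ T_j>\lambda,\ E_j')}{1+|\cL\setminus\{j\}|}.
\]
The last denominator equals $|\cL|$ whenever the numerator is nonzero. This proves \eqref{eq:loo}.

For true nulls outside $\mathcal E$, Proposition \ref{prop:p}(1) gives \eqref{eq:comp} with $E_j$ and $E_j'$ equal to the whole sample space. Its proof used (A2) only at the index $j$.

For $j\in\mathcal E$, take $E_j=E_j'=\{U_j>Q_j\}$. Given this event, $Q_j$ and the other pairs, we have $u_j=Q_j$ and $T_j$ is uniform. Since $P_j\ge T_j$, inequality \eqref{eq:comp} again holds.

Let $V'$ be the number of rejected inverted hypotheses in $\mathcal E$. Summing \eqref{eq:loo} over all true nulls gives
\begin{equation}
\label{eq:split}
\FDR\le\alpha+\E\frac{V'}{R\vee1}.
\end{equation}
Finally, $\E V'\le\sum_{j\in\mathcal E}\PP(U_j\le Q_j)=\sum_{j\in\mathcal E}\E Q_j$. \qed

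\section*{S3. Proof of Remark \ref{rem}}

(i) Since $S$ is $\cF_j$-measurable, each null $P_j$ is a valid p-value given $S$. Holm's procedure is valid under any dependence, so it controls the familywise error rate given $S$.

(ii) Fix a true null and label a null path as the first. Let $g_2,\dots,g_K$ be the densities of the other paths, and define
\[
H(w_1,\dots,w_{K-1})=\sum_\pi\prod_{k=1}^{K-1}g_{k+1}(w_{\pi(k)}),
\]
where $\pi$ runs over permutations. In each argument, $H$ is a power series in $\psi$ with nonnegative coefficients. Given the $K-1$ smallest p-values $\mathbf w$, the largest has density proportional to
\[
F(v)=H(\mathbf w)+\sum_{i<K}H(\mathbf w^{i\to v}),
\]
where $\mathbf w^{i\to v}$ has $w_i$ replaced by $v$. Comparing terms gives
\[
0\le H(\mathbf w^{i\to v})-H(\mathbf w^{i\to1})\le H(\mathbf w)\psi(v)/\psi(w_i).
\]
As $H(\mathbf w)\le F(1)$, it follows that $F(1)\le F(v)\le F(1)\{1+\sum_{i<K}\psi(v)/\psi(w_i)\}$. This is \eqref{eq:sand} with the new envelope. The remaining steps of Section S1, Part 1, and of Section S2 do not use $\kappa\le1$, and they apply with $\mathbf w$ included in $\cF_j$. \qed

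\section*{S4. Proof of Theorem \ref{thm:orig}}

Apply \eqref{eq:split} with $\kappa\equiv0$ and $\mathcal E=\cP$. It remains to bound $\E\{V'/(R\vee1)\}$, and we may assume $m\ge1$.

\emph{Part (a).} The bound is concave in $\eta$. By conditioning on the nonnull path p-values and using Jensen's inequality, we may assume that $Q_j=q_j$ are constants. The bound is trivial if $\eta\ge1/2$, so let $\eta<1/2$.

Put $\cP_0=\{j\in\cP:q_j\le1/m\}$, $\cP_1=\cP\setminus\cP_0$ and $m_1=|\cP_1|$. Then $m_1\le m\eta<m/2$. Let $E$ be the event that $U_j\le\min(q_j,1/m)$ for some $j\in\cP$, so that $\PP(E)\le\eta$.

Outside $E$, every inverted $j$ lies in $\cP_1$ and has $u_j>1/m$. If such a $j$ is rejected, the threshold rule has retained all of $\cP_0$, and so
\[
D\ge D_0:=\frac{1+\#\{i\in\cP_0:T_i>\lambda\}}{1-\lambda}.
\]
For $j\in\cP_1$, let $T_j'=T_j$ if $j$ is inverted and $T_j'=\infty$ otherwise. Put $\Xi=\sup_{t>0}t^{-1}\#\{j\in\cP_1:T_j'\le t\}$. Taking $t=\alpha R/D$ shows that, outside $E$,
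\begin{equation}
\label{eq:xi}
V'/(R\vee1)\le\min(1,\alpha\Xi/D_0).
\end{equation}

The $T_j'$ are independent. Also $\PP(T_j'\le t)\le t$, since $T_j'\le t$ forces $q_j-t\le U_j\le q_j$. For $m_1$ independent valid p-values, the inequality of \citet{simes} states that the probability that the $k$th smallest is at most $k\gamma/m_1$ for some $k$ is at most $\gamma$. Thus $\PP(\Xi>z)\le m_1/z$. Integrating this tail bound, as in \citet{su}, gives for $a>0$
\[
\E\min(1,a\Xi)\le\int_0^1\min(1,am_1/z)\,dz=\ell(am_1).
\]

Let $E_0\subseteq E$ be the event that some member of $\cP_0$ is inverted. Given $E_0^c$, the $T_i$ with $i\in\cP_0$ are independent and uniform. The inequality $\E\{1+\mathrm{Bin}(k,p)\}^{-1}\le1/\{(k+1)p\}$ then gives $\E(D_0^{-1}\mid E_0^c)\le2/m$. Since $\Xi$ is independent of $(D_0,E_0)$, inequality \eqref{eq:xi} and the concavity of $\ell$ yield
\[
\E\frac{V'}{R\vee1}\le\eta+\E\{\ell(\alpha m_1/D_0)\mid E_0^c\}\le\eta+\ell(2\alpha\eta).
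\]

\emph{Part (b).} The expected number of inverted hypotheses with $u_j\le c$ is $\sum_{j\in\cP}\E\min(Q_j,c)$. For the other inversions, take $E_j=\{c<U_j\le Q_j\}$ and $E_j'=\{c<Q_j<U_j\}$. The second term of \eqref{eq:dens} is at most the first, which is constant in $r$. Hence \eqref{eq:comp} holds with $P_j=T_j$.

Put $I_j=\I(U_j>Q_j,\ T_j>\lambda)$. By \eqref{eq:loo}, these inversions contribute at most
\[
\alpha\,\E\frac b{|\cL|\vee1},\qquad b=\sum_{j\in\cP\cap S}I_j\,\I(Q_j>c).
\]
Since $b\le|\cL|$, the choice $c=0$ proves $\FDR\le2\alpha$ for every screening rule.

For a threshold rule, $b>0$ implies that $S$ contains every $i\in\cP$ with $Q_i\le c$. Then $|\cL|\ge b+b_0$, where $b_0=\sum_{i\in\cP}I_i\,\I(Q_i\le c)$. Because $b/(b+b_0)$ is nondecreasing in $b$,
\[
\frac b{|\cL|\vee1}\le\sum_{j\in\cP}\I(Q_j>c)\frac{I_j}{1\vee\sum_{i\in\cP}I_i}.
\]
Condition on $(Q_j)_{j\in\cP}$. The $I_j$ are then independent Bernoulli variables with means $\pi_j=(1-\lambda)(1-Q_j)$. Let $a_j$ be the conditional mean of the last fraction. Then $\sum_ja_j\le1$, and for $i\ne j$,
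\[
a_i-a_j=(\pi_i-\pi_j)\,\E\Bigl[\Bigl(1+\sum_{k\ne i,j}I_k\Bigr)^{-1}\Bigm|(Q_k)_{k\in\cP}\Bigr].
\]
The indices with $Q_j>c$ therefore carry the smallest values of $a_j$, and these values sum to at most $\#\{j\in\cP:Q_j>c\}/m$. Taking expectations completes the proof. \qed

\section*{S5. Proof of Theorem \ref{thm:sharp}}

Let $\Pi$ be a Poisson process of rate one. We use the following form of the ballot theorem \citep{takacs}:
\begin{equation}
\label{eq:ballot}
\PP\{\Pi(ak)\ge k\text{ for some integer }k\ge1\}=\min(a,1),\qquad a>0 .
\end{equation}

\emph{A Poisson lower bound.} In the setting of part (a), suppose that $m\to\infty$ and that $mQ\to\xi$ in distribution on $[0,\infty]$. Put $\Lambda(x)=x+\E\min(\xi,x)$. We show that
\begin{equation}
\label{eq:lower}
\liminf\FDR\ge\PP\{\Pi(\Lambda(\alpha k))\ge k\text{ for some }k\ge1\}.
\end{equation}
Separating the cases $U_j>q$ and $U_j\le q$ gives, for $0<t<1$,
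\begin{equation}
\label{eq:cdf}
\PP(T_j\le t\mid Q_j=q)=(1-q)t+\min\Bigl\{q,\frac{(1-q)t}{1-t}\Bigr\}\le2t .
\end{equation}
Since $Q\to0$, we obtain $\sum_{j\in\cP}\PP(mT_j\le x)\to\Lambda(x)$, and each summand is at most $2x/m$. By the Poisson limit theorem, the counts $\#\{j\in\cP:mT_j\le x\}$ converge to $\Pi(\Lambda(x))$ in finite-dimensional distributions. Formula \eqref{eq:cdf} at $t=\lambda$, Chebyshev's inequality and consistency also give $D/m\to1$ in probability.

We next check that screening retains the hypotheses in these counts. Let $u$ denote $u_j$ at the random index that defines $Q$. Given $\varepsilon\in(0,1)$, choose $c_n$ with $\PP(u>c_n)\le\varepsilon\le\PP(u\ge c_n)$. With probability tending to one, at least $\varepsilon m/2$ partial nulls have $u_j\ge c_n$, and by consistency $S$ contains one of them. It then contains every $j$ with $u_j\le c_n$. By \eqref{eq:cdf}, the expected number of $j\in\cP$ with $u_j>c_n$ and $mT_j\le x$ is at most
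\[
2x\,\PP(Q>c_n)\le2x(\varepsilon+\E Q).
\]
As $\varepsilon$ is arbitrary, $S$ contains all $j\in\cP$ with $mT_j\le x$ with probability tending to one.

Fix $\alpha'<\alpha$ and an integer $k_0$. Outside an event of vanishing probability, there is a rejection whenever $\#\{j\in\cP:mT_j\le\alpha'k\}\ge k$ for some $1\le k\le k_0$. Every rejection is false. Pass to the limit along the sequence, then let $\alpha'\uparrow\alpha$ using the continuity of $\Lambda$, and finally let $k_0\to\infty$. This proves \eqref{eq:lower}.

\emph{Part (a).} The conditions $Q\to0$ and $\eta\to\eta_0>0$ force $m\to\infty$. Every subsequence has a further subsequence on which $mQ\to\xi$, with $\E\min(\xi,1)=\eta_0$. For $k\ge1$ we have $\min(\xi,\alpha k)\ge\alpha\min(\xi,1)$, so $\Lambda(\alpha k)\ge\alpha\eta_0+\alpha k$.

If $\Pi(\alpha\eta_0)\ge1$, the event in \eqref{eq:lower} occurs with $k=1$. Given $\Pi(\alpha\eta_0)=0$, it has probability at least $\alpha$, by independent increments and \eqref{eq:ballot}. This gives the stated lower bound. The equivalence follows by taking subsequences and using Theorem \ref{thm:orig}(a).

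\emph{Part (b).} For fixed $x>0$, we have $\Phi^{-1}\{1-x/(2m)\}=\sqrt{2\log m}+o(1)$. At noncentrality $\mu$ it follows that
\begin{equation}
\label{eq:gauss}
\PP(mQ_j>x)\to\Phi(-h).
\end{equation}
This probability decreases with the absolute noncentrality. Theorem \ref{thm:orig}(b) with $c=x/m$ therefore gives $\limsup\FDR^*\le\alpha+x+\alpha\Phi(-h)$. Letting $x\downarrow0$ proves the upper bound.

For the lower bound, take $J=m$, retain every hypothesis, and give each nonnull path the noncentrality $\max\{\mu,(\log m)^{1/4}\}$. This leaves $h$ unchanged and ensures that $Q\to0$. By \eqref{eq:gauss}, $\xi$ equals $\infty$ with probability $\Phi(-h)$ and is zero otherwise. Thus $\Lambda(x)=\{1+\Phi(-h)\}x$, and \eqref{eq:ballot} and \eqref{eq:lower} finish the proof. \qed

\emph{The default screening rule.} Add $m$ global nulls to the last configuration, so that $J=2m$. Algorithm 2 of \citet{xc} retains the $k^*$ smallest $u_j$, where, up to rounding,
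\[
\min(J\hat\pi,m)\le k^*\le m,\qquad \hat\pi\ge2F_J(1/2)-1-c_J .
\]
Here $F_J$ is the empirical distribution of the values $1-(1-u_j)^2$, and $c_J\to0$ is their bounding sequence. Since $F_J(1/2)\to3/4$, we have $k^*/m\to1$ in probability. For any $\varepsilon\in(0,1)$, more than $m$ hypotheses have $u_j\le\varepsilon$ with probability tending to one. Hence $S$ contains at most $\{2\varepsilon+o_p(1)\}m$ global nulls. The rule is therefore consistent, and \eqref{eq:lower} applies to it.

\section*{S6. Proof of Theorem \ref{thm:lm}}

Rescale so that each mediator error has variance one and $\sum_j\beta_j^2+\sigma^2=1$. Let $\mathbf e_j,\mathbf y\in\mathbb R^\nu$ be the coordinates of $M_j$ and $Y$ in an orthonormal basis of the orthogonal complement of the design. Then $\mathbf y=\sum_j\beta_j\mathbf e_j+\sigma\mathbf e_0$, where $\mathbf e_0,\dots,\mathbf e_J$ are independent $N(0,I_\nu)$ vectors. The two $t$-statistics are
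\[
t_{1j}=\frac{\sqrt\nu\,Z_j}{\|\mathbf e_j\|},\qquad t_{2j}=\Delta_ja_j,\qquad
a_j=\frac{\mathbf e_j^\top\mathbf y}{\|\mathbf y\|},\qquad \Delta_j=\frac{\sqrt{\nu-1}}{\|\mathbf e_j^\perp\|}.
\]
Here $\mathbf e_j^\perp$ is the part of $\mathbf e_j$ orthogonal to $\mathbf y$. The $Z_j$ are independent normal variables of variance one, independent of all these vectors, and $\E Z_j=0$ exactly when $\delta_j=0$.

Put $\mathcal B=\{j:\beta_j\ne0\}$ and $\mathcal B_0=\{j\in\mathcal B:\delta_j=0\}$, so that $|\mathcal B_0|=s$. We modify the law of the statistics in steps. By Pinsker's inequality, a modification with Kullback--Leibler divergence $d$ changes the FDR by at most $\sqrt{d/2}$.

\emph{Step 1: obtaining (A1).} For $j\notin\mathcal B$, the length and direction of $\mathbf e_j$ are independent of each other and of $\mathbf y$ and the other $\mathbf e_i$. Hence these pairs are mutually independent and independent of the variables indexed by $\mathcal B$. Within each such pair, $p_{2j}$ is uniform and independent of $t_{1j}$, which has a possibly noncentral $t_\nu$ law.

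Given all variables other than $(Z_j)_{j\in\mathcal B_0}$, the $t_{1j}$ with $j\in\mathcal B_0$ are independent $N(0,\tau_j)$, where $\tau_j=\nu/\|\mathbf e_j\|^2$. Replace them by independent $t_\nu$ variables, independent of everything else. The $t_\nu$ law is the mixture of the laws $N(0,\tau_j)$, so it minimizes their expected divergence to a fixed law. Comparing with $N(0,1)$ bounds the divergence of this replacement by
\[
\frac12\sum_{j\in\mathcal B_0}\E(\tau_j-1-\log\tau_j)\le\frac s{\nu-2},
\]
because $\E\tau_j=\nu/(\nu-2)$ and $\E\log\tau_j\ge0$. The new law satisfies (A1) and has the same $\eta$. Theorem \ref{thm:orig}(a) now proves part (a).

For part (b), condition (A2) already holds for the partial nulls outside $\mathcal B$. If $s=0$, Theorem \ref{thm:main} applies directly. Otherwise, by enlarging $C$, we may assume that $s\le\nu$ and that $\nu$ exceeds an absolute constant. Put
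\[
L=200\log\nu,\qquad \cW=\{j\in\mathcal B_0:\nu\beta_j^2\le L\},\qquad \mathcal E=\mathcal B_0\setminus\cW .
\]
All implied constants below are absolute.

The matrix with columns $\mathbf e_j-\beta_j\mathbf y$ is independent of $\mathbf y$ and has independent $N(0,I-\beta\beta^\top)$ rows. Rotating $\mathbf y$ onto the first axis shows that
\[
a_j=\beta_j\|\mathbf y\|+\zeta_j,\qquad \zeta\sim N(0,I-\beta\beta^\top),\qquad \|\mathbf e_j^\perp\|^2\sim(1-\beta_j^2)\chi^2_{\nu-1},
\]
where $\|\mathbf y\|$, $\zeta$ and the vector $(\Delta_j)$ are independent.

\emph{Step 2: strong partial nulls.} For $j\in\mathcal E$, write $t_{2j}=(\vartheta+Z)/W$. Here $|\vartheta|\ge|\beta_j|\|\mathbf y\|$, $Z$ is standard normal, and $(\nu-1)W^2\sim\chi^2_{\nu-1}$. If $(Z',W')$ is an independent copy of $(Z,W)$, then $\E Q_j=\PP(|t_{2j}|\le|Z'|/W')$.

By Chebyshev's inequality, $\|\mathbf y\|\ge\sqrt\nu/2$ and $W,W'\in[1/2,2]$ except on an event of probability $O(1/\nu)$. When these bounds hold, $|t_{2j}|\le|Z'|/W'$ implies $|Z|+4|Z'|\ge\sqrt L/2$. The latter has probability at most $2e^{-L/200}=2/\nu$. Thus
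\[
\sum_{j\in\mathcal E}\E Q_j=O(s/\nu).
\]

\emph{Step 3: weak partial nulls.} Let $\mathcal G$ be generated by $\|\mathbf y\|$, $(\Delta_j)_{j\in\mathcal B}$, $(\zeta_j)_{j\in\mathcal B\setminus\cW}$ and $(Z_j)_{j\in\mathcal B\setminus\mathcal B_0}$. Every statistic other than $(t_{2j})_{j\in\cW}$ is either $\mathcal G$-measurable or belongs to one of the independent groups in Step 1. Gaussian conditioning gives
\[
(a_j)_{j\in\cW}\mid\mathcal G\sim N\Bigl(\theta,\ I-\frac{\beta_\cW\beta_\cW^\top}{\sigma^2+\|\beta_\cW\|^2}\Bigr).
\]
The conditional mean $\theta$ is independent of $(\Delta_j)$, and $\E\theta_j^2\le\E a_j^2\le L+1$.

First replace this covariance matrix by $I$. The divergence is at most
\[
\tfrac12\log(1+\|\beta_\cW\|^2/\sigma^2)\le sL/(2\sigma^2\nu).
\]
Next, for $j\in\cW$, replace the factor $\Delta_j$ in $t_{2j}$ by a new independent variable $\tilde\Delta_j$ with the law of $\{(\nu-1)/\chi^2_{\nu-1}\}^{1/2}$. Put $r_j=\Delta_j/\tilde\Delta_j$. Conditioning on $\mathcal G$ and $(\tilde\Delta_j)$ bounds the divergence by
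\begin{equation}
\label{eq:kl}
\frac12\sum_{j\in\cW}\E\bigl\{r_j^2-1-\log r_j^2+\theta_j^2(r_j-1)^2\bigr\}.
\end{equation}
We have $r_j^2=F_j/(1-\beta_j^2)$, where $F_j\sim F_{\nu-1,\nu-1}$ is independent of $\theta_j$. Moreover,
\[
\E F_j=1+O(1/\nu),\qquad \mathrm{Var}(F_j)=O(1/\nu),\qquad \E\log F_j=0,\qquad \beta_j^2\le L/\nu .
\]
Therefore $\E(r_j^2-1-\log r_j^2)=O(L/\nu)$, and
\[
\E(r_j-1)^2\le\E(r_j^2-1)^2=O(1/\nu+L^2/\nu^2)=O(1/\nu).
\]
So \eqref{eq:kl} is $O(sL/\nu)$.

Under the final law, (A1) still holds, and given $\mathcal G$ the $t_{2j}$ with $j\in\cW$ are independent noncentral $t_{\nu-1}$ variables. Given the other pairs, each has a mixture of such laws, so (A2) holds outside $\mathcal E$. Theorem \ref{thm:main} and Step 2 bound the FDR under this law by $\alpha+O(s/\nu)$. The three modifications together change the FDR by $O(\sqrt{sL/(\sigma^2\nu)})$, which proves part (b). \qed

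\end{document}
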